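\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\soc}{soc}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Tor}{Tor}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\gb}{\genfrac{[}{]}{0pt}{}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

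\numberwithin{equation}{section}

\begin{document}

\title{Density of Free Modules over Finite Commutative Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\R$ be a non-zero finite commutative ring. We study the proportion of free modules among the submodules of $\R^n$ of size $|\R|^k$, where $n\to\infty$ and $k/n$ tends to a limit in $(0,1)$. For chain rings this proportion is known to have a positive limit. We show that the limit is positive exactly when $\R$ is a principal ideal ring. If $\R$ is Frobenius and each of its ideals is generated by two elements, the proportion is asymptotic to $\gamma\min\{k,n-k\}^{-d}$, and we give a finite recursion for the constant $\gamma$ and the integer $d$. For every other finite commutative ring the proportion is $\exp(-\Theta(n^2))$. We also draw consequences for random linear codes.
\end{abstract}

\maketitle

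\section{Introduction}\label{sec:introduction}

A linear code over a finite ring $\R$ is a submodule of $\R^n$. The free codes are the ones that behave most like codes over a field, so it is natural to ask how common they are. Byrne, Horlemann, Khathuria and Weger \cite{BHKW} answered this for finite chain rings. At a fixed rate, the proportion of free modules among all submodules of the same size has a positive limit as $n\to\infty$, namely the reciprocal of a series resembling the Andrews--Gordon sums. Dousse and Osburn \cite{DO} identified this series in terms of a string function and wrote it as a finite sum of theta quotients. Densities of codes with prescribed minimum distance over chain rings were studied in \cite{HWW}.

Many alphabets used in coding theory are not chain rings, for example $\F_2[u,v]/(u^2,v^2)$ and $(\Z/4\Z)[u]/(u^2)$ \cite{YK1,YK2}, and the usual general setting is that of finite Frobenius rings \cite{Wood}. The method of \cite{BHKW} rests on the classification of modules by their shape, which has no counterpart for general rings. The closest result we know beyond chain rings is geometric. Levy \cite{Levy} described the components of the variety of modules over $K[u,v]/(u^2,v^2)$, for $K$ algebraically closed of characteristic two, and showed that they all have the same dimension.

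In this paper we extend the density theorem of \cite{BHKW} to all finite commutative rings. We fix the ring and consider submodules of $\R^n$ of size $|\R|^k$, where $k/n$ tends to a limit in $(0,1)$. Exactly three behaviours occur. Over a principal ideal ring the free modules have positive density. Over any other Frobenius ring whose ideals are all generated by two elements, their proportion is asymptotic to $\gamma\min\{k,n-k\}^{-d}$ with $d\geq1$. We compute $\gamma$ and $d$, and every positive integer $d$ occurs. Over all remaining finite commutative rings the proportion is $\exp(-\Theta(n^2))$. The commutative case of the theorem of \cite{BHKW} is recovered as the local case with $d=0$. That paper also allows non-commutative chain rings, which we do not consider.

The main step replaces a ring of size $q^s$ by a ring of size $q^{s-4}$, obtained by blowing up a double point of a curve. Each such step costs one power of $n$, and no classification of modules over the original ring is needed. Passing from a double point to its smallest overring goes back to Bass \cite{Bass}. Counting lattices through their span over a larger ring is a method used by Huang and Jiang \cite{HJ} for reduced curve singularities, where the larger ring is the normalization.

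Section \ref{sec:preliminaries} collects the notation and the counting formulas. In Section \ref{sec:dens} we state and prove the density theorem. Section \ref{sec:codes} contains the consequences for random codes, and Section \ref{sec:concl} gives two open problems.

\section{Preliminaries}\label{sec:preliminaries}

All rings in this paper are commutative with identity. We write $\rk U$ for the \emph{rank} of a module $U$, that is, its minimal number of generators.

\subsection{Modules over Finite Commutative Rings}

Every finite ring is a product of local rings. For a finite local ring $\R$ we denote the maximal ideal by $\mm$ and the size of the residue field by $q$, and we write $|\R|=q^s$. The \emph{length} of a finite module is $\ell(U)=\log_q|U|$, and its \emph{socle} is the $\F_q$-space $\soc U=\{v\in U\mid \mm v=0\}$. The ring $\R$ is a chain ring if $\rk\mm\leq1$, and it is \emph{Frobenius} if $\dim\soc\R=1$. A finite ring is a principal ideal ring, respectively Frobenius, if and only if its local factors are chain rings, respectively Frobenius. Over a Frobenius ring, the dual of a submodule $U\subseteq\R^n$ under the standard bilinear form satisfies $|U||U^\perp|=|\R|^n$ and $U^{\perp\perp}=U$ \cite{Wood}.

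Let $\R$ be finite and local. Vectors in $\R^n$ are linearly independent if and only if they are so modulo $\mm$; for the forward direction, multiply a relation modulo $\mm$ by a non-zero element of $\soc\R$. Hence a basis of a free submodule extends to a basis of $\R^n$. The largest rank of a free submodule of $U\subseteq\R^n$ is its \emph{free rank}
\[
a(U)=\dim\,(U+\mm\R^n)/\mm\R^n .
\]

We use the following standard facts (see \cite{BH,Eisenbud}).
\begin{enumerate}[(F1)]
\item A finite local ring is of the form $S/I$, where $(S,\nn)$ is a complete regular local ring of dimension $\rk\mm$ and $I\subseteq\nn^2$ (Cohen). If the ring is Frobenius and $\rk\mm=2$, then $I$ is generated by a regular sequence $f,g$ (Serre).
\item If $g$ is a non-zero-divisor in the maximal ideal of a Noetherian local ring $\Lambda$, then $\Lambda$ is Gorenstein if and only if $\Lambda/g\Lambda$ is. A finite ring is Gorenstein if and only if it is Frobenius.
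\item Let $\theta$ be an injective endomorphism of a module $Y$, with finite cokernel, that preserves a submodule $Y'$ of finite index. Then $|Y'/\theta Y'|=|Y/\theta Y|$, by the snake lemma.
\item Let $D$ be a one-dimensional Noetherian local ring, and let $A$ be a square matrix over $D$ whose determinant is a non-zero-divisor. Then the cokernel of $A$ has the same length as $D/(\det A)$ \cite[Appendix A.2]{Fulton}.
\end{enumerate}

\subsection{Gaussian Coefficients}

Let $(1/q)_r=\prod_{i=1}^r(1-q^{-i})$ for $0\leq r\leq\infty$. When $q$ is fixed we abbreviate this to $\phi_r$. The number of $k$-dimensional subspaces of $\F_q^n$ is
\[
\gb{n}{k}_q=q^{k(n-k)}\gb{n}{k}_{1/q},\qquad\text{where}\quad 1\leq \gb{n}{k}_{1/q}=\frac{\phi_n}{\phi_k\phi_{n-k}}\leq\frac1{\phi_\infty}.
\]
The factor $\gb{n}{k}_{1/q}$ tends to $1/\phi_\infty$ when both $k$ and $n-k$ tend to infinity.

\begin{lemma}\label{lem:random}
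Let $B$ be a two-dimensional $\F_q$-algebra, $V$ a finite $B$-module and $\overline V$ a quotient of $V$ with $\rk\overline V\leq r$. Let $W$ be a uniformly random $\F_q$-subspace of $V$ of dimension $e$, and let $Q$ be the quotient of $\overline V$ by the $B$-span of the image of $W$. Then for all integers $j\geq\max\{1,r-e\}$,
\[
\Pr[\rk Q\geq j]\leq 2\phi_\infty^{-1}q^{-j(j+e-r)}.
\]
\end{lemma}

\begin{proof}
The algebra $B$ has at most two maximal ideals. If $\rk Q\geq j$, then for one of them, say $\mathfrak b$ with $|B/\mathfrak b|=q^\nu$, the image of $W$ lies in a $B/\mathfrak b$-subspace of $\overline V/\mathfrak b\overline V$ of codimension $j$. There are at most $\phi_\infty^{-1}q^{\nu j(r-j)}$ such subspaces. The preimage of each in $V$ has $\F_q$-codimension $\nu j$, so it contains $W$ with probability at most $q^{-\nu je}$.
\end{proof}

\subsection{Counting Modules}

For a ring $\R$ of size $q^s>1$, let $M_\R(n,\ell)$ be the number of submodules of $\R^n$ of size $q^\ell$. Following \cite{BHKW}, we normalize it as
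\[
T_\R(n,\ell):=q^{-\ell(n-\ell/s)}M_\R(n,\ell).
\]
For the rest of this section $\R$ is local. Counting bases and dividing by $|\GL_k(\R)|=q^{sk^2}\phi_k$, we see that the number of free submodules of $\R^n$ of rank $k$ is
\begin{equation}\label{eq:free}
q^{sk(n-k)}\gb{n}{k}_{1/q}.
\end{equation}
A submodule of length $\ell$ and free rank $a$ contains $q^{a\ell}\phi_a$ linearly independent $a$-tuples. The number of its free submodules of rank $a$ is therefore
\begin{equation}\label{eq:maxfree}
q^{a(\ell-sa)}.
\end{equation}

Over a chain ring, the \emph{shape} of $U$ is given by $\mu_i=\dim\mm^{i-1}U/\mm^iU$. We recall the following count (see \cite[Theorem 2.4]{HL} and \cite[Section 2.3]{BHKW}).

\begin{proposition}\label{prop:shape}
If $\R$ is a chain ring, then the number of submodules of $\R^n$ of shape $n\geq\mu_1\geq\cdots\geq\mu_s\geq0$ is
\[
q^{\sum_i\mu_i(n-\mu_i)}\,\frac{\phi_n}{\phi_{n-\mu_1}\phi_{\mu_s}\prod_{i<s}\phi_{\mu_i-\mu_{i+1}}}.
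\]
\end{proposition}

Now let $\R$ be local and Frobenius. For $U\subseteq\R^n$ put $b(U)=n-\dim\soc U$. Since $(U^\perp+\mm\R^n)^\perp=\soc U$, we have $b(U)=a(U^\perp)$.

\begin{definition}
A submodule $U\subseteq\R^m$ is \emph{reduced} if $a(U)=b(U)=0$, that is, if $\soc\R^m\subseteq U\subseteq\mm\R^m$. We write $T^0_\R(m,\ell)$ for the contribution of the reduced submodules to $T_\R(m,\ell)$.
\end{definition}

\begin{proposition}\label{prop:split}
Let $\R$ be a finite local Frobenius ring. Then
\begin{equation}\label{eq:split}
T_\R(n,\ell)=\sum_{\substack{a,m,b\geq0\\ a+m+b=n}}\frac{\phi_n}{\phi_a\phi_m\phi_b}\,T^0_\R(m,\ell-sa),
\end{equation}
where the term $(a,m,b)$ is the contribution of the modules with $a(U)=a$ and $b(U)=b$. Up to an automorphism of $\R^n$, a uniformly random module of this kind is $\R^a\oplus U_0\oplus0$, where $U_0$ is a uniformly random reduced submodule of $\R^m$ of length $\ell-sa$.
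\end{proposition}

\begin{proof}
Put $m=n-a-b$ and $\ell_0=\ell-sa$. We count the triples $F\subseteq U\subseteq G$, where $U$ has length $\ell$ and invariants $a,b$, and where $F$ and $G$ are free of ranks $a$ and $n-b$. Applying \eqref{eq:maxfree} to $U$ and to $U^\perp$, we find that each $U$ lies in exactly $q^{a\ell_0+b(sm-\ell_0)}$ triples. In particular $m\geq0$ if such a $U$ exists.

By \eqref{eq:free}, the number of pairs $F\subseteq G$ is $q^{s(am+ab+mb)}\phi_n/(\phi_a\phi_m\phi_b)$. In a basis adapted to such a pair, the modules between $F$ and $G$ are the $\R^a\oplus U_0\oplus 0$ with $U_0\subseteq\R^m$. They have invariants $a,b$ exactly when $U_0$ is reduced. This proves the last statement. It also gives \eqref{eq:split}, because
\[
s(am+ab+mb)-a\ell_0-b(sm-\ell_0)=\ell(n-\ell/s)-\ell_0(m-\ell_0/s).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:mono}
Let $\R$ be a finite local Frobenius ring. If $0\leq k'\leq k$ and $0\leq n'-k'\leq n-k$, then $T_\R(n,sk)\geq\phi_\infty^2\,T_\R(n',sk')$.
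\end{corollary}

\begin{proof}
In the sum \eqref{eq:split} for $(n',sk')$, increase $a$ by $k-k'$ and $b$ by $(n-k)-(n'-k')$. This gives distinct terms of the sum for $(n,sk)$ with the same factors $T^0_\R$. All the coefficients lie in $[1,\phi_\infty^{-2}]$.
\end{proof}

\section{The Density of Free Modules}\label{sec:dens}

For a non-zero finite ring $\R$, let $\psi_\R(n,k)$ be the probability that a uniformly random submodule of $\R^n$ of size $|\R|^k$ is free. If $\R$ is local, then \eqref{eq:free} gives $\psi_\R(n,k)=\gb{n}{k}_{1/q}/T_\R(n,sk)$.

In general, let $\R_1,\dots,\R_r$ be the local factors of $\R$, with parameters $q_i$ and $s_i$. The components of a submodule of size $|\R|^k$ have lengths $s_ik+y_i$, where $y$ lies in $\mathcal Y=\{y\in\Z^r\mid\prod_iq_i^{y_i}=1\}$. The normalizing exponent for this length is $s_ik(n-k)+y_i(n-2k)-y_i^2/s_i$. The terms linear in $y$ cancel in the product over $i$, so
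\begin{equation}\label{eq:product}
\psi_\R(n,k)^{-1}=\sum_{y\in\mathcal Y}\ \prod_{i=1}^r\gb{n}{k}_{1/q_i}^{-1}q_i^{-y_i^2/s_i}\,T_{\R_i}(n,s_ik+y_i).
\end{equation}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $\R$ be a non-zero finite commutative ring, let $0<\rho<1$, and let $k=k(n)$ be integers with $k/n\to\rho$ as $n\to\infty$.
\begin{enumerate}[(1)]
\item Suppose that $\R$ is Frobenius and that each of its ideals can be generated by two elements. Then
\[
\psi_\R(n,k)\sim\gamma\,\min\{k,n-k\}^{-d},
\]
where $\gamma>0$ and the integer $d\geq0$ depend only on $\R$ and are given by \eqref{eq:gamma}. Moreover, $d=0$ if and only if $\R$ is a principal ideal ring.
\item Otherwise there are $\eta_1,\eta_2>0$, depending on $\R$ and $\rho$, such that for all large $n$
\[
\exp(-\eta_1n^2)\leq\psi_\R(n,k)\leq\exp(-\eta_2n^2).
\]
\end{enumerate}
In particular, the density $\lim_{n\to\infty}\psi_\R(n,k)$ exists, and it is positive if and only if $\R$ is a principal ideal ring.
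\end{theorem}

Part (1) is proved in the next two subsections, and part (2) in the third.

\subsection{Frobenius Rings with Two-Generated Ideals}

We first present these rings as quotients of one-dimensional rings.

\begin{definition}
A \emph{double point} is a complete Noetherian local ring $\Lambda$ with residue field $\F_q$ whose maximal ideal $\pp$ contains a non-zero-divisor $z$ with
\[
|\Lambda/z\Lambda|=q^2\qquad\text{and}\qquad\pp^2=z\pp .
\]
An \emph{admissible pair} $(\Lambda,g)$ consists of a ring $\Lambda$ and a non-zero-divisor $g\in\Lambda$, possibly a unit, where $\Lambda$ is a double point or a finite product of complete discrete valuation rings with residue fields $\F_q$ or $\F_{q^2}$. The pair is \emph{singular} if $\Lambda$ is a double point and $g\in\pp^2$, and \emph{terminal} otherwise.
\end{definition}

The ring $\Lambda/g\Lambda$ of an admissible pair is finite. For a double point, (F3) gives $|\pp/\pp^2|=q^2$. Hence $\Lambda/g\Lambda$ is a principal ideal ring, possibly zero, if and only if the pair is terminal. By (F1), every finite chain ring comes from a terminal pair; for a field we take $(\F_q[[z]],z)$.

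\begin{lemma}\label{lem:class}
For a finite local Frobenius ring $\R$ that is not a chain ring, the following are equivalent:
\begin{enumerate}[(i)]
\item every ideal has rank at most two;
\item $\mm$ and $\mm^2$ have rank at most two;
\item $\R\cong\Lambda/g\Lambda$ for a singular pair $(\Lambda,g)$.
\end{enumerate}
Moreover, the ring of every singular pair is Frobenius.
\end{lemma}

\begin{proof}
Clearly (i) implies (ii). Assume (ii) and write $\R=S/(f,g)$ as in (F1). Since $\dim\nn^2/\nn^3=3$, we may assume that $f\notin\nn^3$. The initial form of $f$ is a binary quadratic form, and there are $q+1\geq3$ non-proportional linear forms. We can thus choose generators $x,z$ of $\nn$ such that $z$ does not divide this form. Up to a unit, $f=x^2+\alpha xz+\beta z^2$ with $\alpha,\beta\in S$. The ring $\Lambda=S/(f)$ is Cohen--Macaulay of dimension one, and $\Lambda/z\Lambda=S/(x^2,z)$ has size $q^2$. Hence $z$ is a non-zero-divisor. Also $\pp^2=z\pp$ and $g\in\pp^2$, which gives (iii).

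Assume (iii). An ideal $J$ of $\Lambda$ containing $g$ satisfies $|J/zJ|=q^2$ by (F3), so $\rk J\leq2$ by Nakayama's lemma. This gives (i). Finally, for any double point the ring $\Lambda/z\Lambda$ is a chain ring, so the last statement follows from (F2).
\end{proof}

The \emph{blow-up} of a singular pair $(\Lambda,g)$ is defined, inside the total ring of fractions of $\Lambda$, by
\[
\Lambda'=z^{-1}\pp,\qquad g'=z^{-2}g .
\]
We write $\R=\Lambda/g\Lambda$, $\R'=\Lambda'/g'\Lambda'$ and $B=\Lambda'/z\Lambda'$.

\begin{lemma}\label{lem:blow}
The pair $(\Lambda',g')$ is admissible and $B$ is a two-dimensional $\F_q$-algebra. We have $|\R|=q^4|\R'|$ and $\soc\R=g\Lambda'/g\Lambda$.
\end{lemma}

\begin{proof}
As $\pp^2=z\pp$, the set $\Lambda'$ is a ring, and $g\in\pp^2=z^2\Lambda'$. We have $|\Lambda'/\Lambda|=|\pp/z\Lambda|=q$. Thus $\Lambda'$ is a finite product of complete local rings, $z$ lies in all its maximal ideals, and $B=\Lambda'/\pp$ has dimension two over $\Lambda/\pp$.

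If $B$ is $\F_q\times\F_q$ or $\F_{q^2}$, then the non-zero-divisor $z$ generates the maximal ideal of each local factor, so these factors are discrete valuation rings. Otherwise $\Lambda'$ is local with residue field $\F_q$ and maximal ideal $\pp'=(x,z)$, where $x^2=wz$ for some $w\in\Lambda'$. If $w$ is a unit, then $\pp'=(x)$ and $\Lambda'$ is a discrete valuation ring. If $w\in\pp'$, then $\pp'^2=z\pp'$ and $\Lambda'$ is a double point.

By (F3), $|\R|=|\Lambda'/z^2g'\Lambda'|=q^4|\R'|$. The ideal $g\Lambda'/g\Lambda$ has size $q$ and is annihilated by $\pp$. It is the whole socle because $\R$ is Frobenius.
\end{proof}

Repeated blow-ups therefore reach a terminal pair. We call the number $d$ of steps the \emph{height} of $(\Lambda,g)$. Thus $d=0$ for terminal pairs, and $1\leq d\leq s/4$ for singular pairs with $|\R|=q^s$.

For any admissible pair and any submodule $U\subseteq(\Lambda/g\Lambda)^n$, we write $E(U)$ for the preimage of $U$ in $\Lambda^n$, and we keep the notation $\ell(U)=\log_q|U|$. If $U'\subseteq\R'^m$ is an $\R'$-submodule, then
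\[
V(U'):=E(U')/zE(U')
\]
is a $B$-module with quotient $U'/zU'$. By (F3), its $\F_q$-dimension is $2m$, whatever $U'$ is. This is what makes the next bijection useful for counting.

\begin{proposition}\label{prop:bij}
Let $(\Lambda,g)$ be singular. The reduced submodules $U\subseteq\R^m$ are in bijection with the pairs $(U',W)$, where $U'$ is an $\R'$-submodule of $\R'^m$ and $W$ is an $\F_q$-subspace of $V(U')$ whose image generates the $B$-module $U'/zU'$. Under this bijection,
\[
\ell(U)=\ell(U')+\dim W+m,\qquad \rk E(U)=\dim W+\dim V(U')/BW .
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:blow}, $U$ is reduced if and only if $g\Lambda'^m\subseteq E(U)\subseteq z\Lambda'^m$. Setting $H=z^{-1}E(U)$, we identify the reduced modules with the $\Lambda$-modules $H$ such that
\begin{equation}\label{eq:H}
zg'\Lambda'^m\subseteq H\subseteq\Lambda'^m .
\end{equation}
Given $H$, put $E'=\Lambda'H+g'\Lambda'^m$. Then $zE'=\pp H+zg'\Lambda'^m\subseteq H\subseteq E'$, and we set $U'=E'/g'\Lambda'^m$ and $W=H/zE'$.

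Conversely, take any $U'$ and any subspace $W\subseteq V(U')$, and let $E'=E(U')$. The preimage $H$ of $W$ in $E'$ is a $\Lambda$-module satisfying \eqref{eq:H}. It satisfies $\Lambda'H+g'\Lambda'^m=E'$ exactly when $W$ generates $E'/(zE'+g'\Lambda'^m)=U'/zU'$. This proves the bijection.

The formula for the length comes from the chain
\[
g\Lambda^m\subseteq g\Lambda'^m\subseteq z^2E'\subseteq zH=E(U).
\]
Finally, $\rk E(U)=\dim H/\pp H$ and $\pp H=z\Lambda'H\subseteq zE'\subseteq H$, where $zE'/z\Lambda'H\cong V(U')/BW$.
\end{proof}

\subsection{Density for Rings with Two-Generated Ideals}

To an admissible pair with $|\R|=q^s>1$ we attach a function $\omega\colon\Z\to\mathbb R_{\geq0}$.

If the pair is terminal, then $\R$ is a product of chain rings with residue fields of sizes $q_j=q^{\nu_j}$ and nilpotency indices $s_j$, so that $s=\sum_j\nu_js_j$. We put
\begin{equation}\label{eq:omega0}
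\omega(\ell)=\sum_{\mu}\ \prod_j\frac{q_j^{-\sum_i(\mu_{j,i}-\ell/s)^2}}{(1/q_j)_\infty\prod_{i<s_j}(1/q_j)_{\mu_{j,i}-\mu_{j,i+1}}},
\end{equation}
where the sum runs over all integers $\mu_{j,1}\geq\cdots\geq\mu_{j,s_j}$, of any sign, with $\sum_{j,i}\nu_j\mu_{j,i}=\ell$.

If the pair is singular of height $d$, let $s'=s-4$ and let $\omega'$ be the function of its blow-up. We put
\begin{equation}\label{eq:omega}
\omega(\ell)=\frac1{d\,\phi_\infty^3}\sum_{\varepsilon\in\{0,1\}}\ \sum_{c\,\in\,\ell-s\varepsilon/2+s\Z}\ \sum_{t\in\Z}q^{-\Delta(c,t)}\,\omega'\!\left(c-t+\frac{s'\varepsilon}2\right),
\end{equation}
where
\[
\Delta(c,t)=t^2+\frac{(c-t)^2}{s'}-\frac{c^2}{s}.
\]
The Cauchy--Schwarz inequality gives $c^2/s\leq t^2/4+(c-t)^2/s'$, so $\Delta(c,t)\geq3t^2/4$. Since also $\Delta(c,0)>0$ for $c\neq0$, the form $\Delta$ is positive definite. If $s'=0$, that is, if $\R'=0$, we use the following conventions: only $t=c$ is allowed, $\Delta(c,c)=3c^2/4$, and $T_{\R'}(m,0)=\omega'(0)=1$.

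By induction, all these series converge, $\omega$ has period $s$, and $\omega(0)>0$.

We say that a sequence of pairs $(n,\ell)$ has \emph{fixed rate} if $n\to\infty$ and $\ell/(sn)$ tends to a limit in $(0,1)$. We then write $\kappa=\min\{\ell/s,\,n-\ell/s\}$. Random variables $X_n$ are \emph{bounded above in probability} if $\limsup_n\Pr[X_n>C]\to0$ as $C\to\infty$.

\begin{theorem}\label{thm:count}
Let $(\Lambda,g)$ be an admissible pair of height $d$ with $\R=\Lambda/g\Lambda\neq0$.
\begin{enumerate}[(a)]
\item There is a constant $C$ such that $T_\R(n,\ell)\leq C(n+1)^d$ for all $n$ and $\ell$.
\item Along every sequence of fixed rate, $T_\R(n,\ell)=(\omega(\ell)+o(1))\,\kappa^d$.
\item Along such a sequence with $\omega(\ell)>0$, let $U$ be a uniformly random submodule of $\R^n$ of size $q^\ell$. Then $n-\rk U\to\infty$ in probability, and $\rk E(U)-n$ is bounded above in probability.
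\end{enumerate}
\end{theorem}

\begin{proof}
We use induction on $d$. In (b) and (c) we may assume that $\ell$ is constant modulo $s$.

\medskip\noindent\emph{Step 1: terminal pairs.}
Apply Proposition \ref{prop:shape} to each factor of $\R$, and use
\[
\sum_{j,i}\nu_j\mu_{j,i}(n-\mu_{j,i})=\ell(n-\ell/s)-\sum_{j,i}\nu_j(\mu_{j,i}-\ell/s)^2 .
\]
It follows that $T_\R(n,\ell)$ is obtained from \eqref{eq:omega0} by restricting to $0\leq\mu_{j,i}\leq n$ and replacing $1/(1/q_j)_\infty$ by
\[
\frac{(1/q_j)_n}{(1/q_j)_{n-\mu_{j,1}}(1/q_j)_{\mu_{j,s_j}}}.
\]
These factors are bounded, which gives (a). They tend to $1/(1/q_j)_\infty$ when the differences $\mu_{j,i}-\ell/s$ are fixed. Dominated convergence gives (b). It also shows that, if $\omega(\ell)>0$, the quantities $|\mu_{j,i}-\ell/s|$ are bounded above in probability. Since $\rk U=\max_j\mu_{j,1}$, the first claim of (c) follows.

If $\Lambda$ is a product of discrete valuation rings, then $E(U)$ is free of rank $n$. If $\Lambda$ is a double point, then $\R$ is a chain ring. In a suitable basis of $\R^n$, the module $U$ is a direct sum of $n$ ideals, of which only $\mu_1-\mu_s$ differ from $0$ and $\R$. Lifting the basis, we write $E(U)$ as a direct sum of $n$ ideals of rank at most two, all but at most $\mu_1-\mu_s$ of them principal. Thus $\rk E(U)-n\leq\mu_1-\mu_s$, and (c) holds.

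\medskip\noindent\emph{Step 2: reduced modules.}
Let $d\geq1$. We sort the reduced submodules $U_0\subseteq\R^m$ according to
\[
c=\ell(U_0)-sm/2,\qquad t=\dim W-m,
\]
where $(U',W)$ is the pair from Proposition \ref{prop:bij}. Then $\ell(U')$ equals $\ell':=s'm/2+c-t$. Let $\tau(m,c,t)$ be the contribution of this class to $T_\R^0(m,sm/2+c)$. The normalizing exponents for $U_0$ and $U'$ are $sm^2/4-c^2/s$ and $s'm^2/4-(c-t)^2/s'$, and $V(U')$ has $q^{m^2-t^2}\gb{2m}{m+t}_{1/q}$ subspaces of dimension $m+t$. Therefore
\begin{equation}\label{eq:tau}
\tau(m,c,t)=P\,q^{-\Delta(c,t)}\gb{2m}{m+t}_{1/q}T_{\R'}(m,\ell').
\end{equation}
Here $P\in[0,1]$ is the proportion, among all pairs $(U',W)$ of these sizes, of those in which $W$ generates $U'/zU'$. If there is no pair, both sides are zero. By (a) for $\R'$,
\begin{equation}\label{eq:taubound}
\tau(m,c,t)\leq C'(m+1)^{d-1}q^{-\Delta(c,t)}
\end{equation}
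for a constant $C'$.

Now fix $c$, $t$ and the parity $\varepsilon$ of $m$, and let $m\to\infty$. By periodicity, $\omega'(\ell')=\omega'(c-t+s'\varepsilon/2)$. We claim that
\begin{equation}\label{eq:taulimit}
\tau(m,c,t)=\left(\phi_\infty^{-1}q^{-\Delta(c,t)}\omega'(\ell')+o(1)\right)(m/2)^{d-1}.
\end{equation}
If $\R'\neq0$, the sequence $(m,\ell')$ has fixed rate $1/2$, so (b) and (c) are available for $\R'$. If $\R'=0$, their conclusions are trivial, since $U'=0$ and $E(U')=\Lambda'^m$.

When $\omega'(\ell')=0$, the claim follows from \eqref{eq:tau} and (b). Suppose that $\omega'(\ell')>0$, and choose $(U',W)$ uniformly among all pairs of the given sizes. Then $U'$ is uniform, so $m-\rk U'\to\infty$ in probability. Lemma \ref{lem:random} with $\overline V=U'/zU'$ and $j=1$ shows that $P\to1$. This proves \eqref{eq:taulimit}.

Still assuming $\omega'(\ell')>0$, we know that $\rk E(U')-m$ is bounded above in probability. By Lemma \ref{lem:random} with $\overline V=V(U')$, so is
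\[
\dim V(U')/BW\leq2\rk\bigl(V(U')/BW\bigr).
\]
This remains true after conditioning on an event of probability $P\to1$. By Proposition \ref{prop:bij}, a uniformly random $U_0$ in the class $(c,t)$ thus has
\begin{equation}\label{eq:tight}
\rk E(U_0)-m\quad\text{bounded above in probability.}
\end{equation}

\medskip\noindent\emph{Step 3: all modules.}
By Proposition \ref{prop:split}, $T_\R(n,\ell)$ is the sum, over the triples $(\varepsilon,c,t)$ occurring in \eqref{eq:omega}, of
\[
\sigma(\varepsilon,c,t)=\sum_{m\equiv\varepsilon\bmod 2}\frac{\phi_n}{\phi_a\phi_m\phi_b}\,\tau(m,c,t),
\]
where
\begin{equation}\label{eq:ab}
a=\frac{\ell-c}s-\frac m2,\qquad b=n-\frac{\ell-c}s-\frac m2,
\end{equation}
and $m$ is restricted by $a,m,b\geq0$. By \eqref{eq:taubound},
\begin{equation}\label{eq:dom}
\sigma(\varepsilon,c,t)\leq C'\phi_\infty^{-2}(n+1)^dq^{-\Delta(c,t)}.
\end{equation}
Summing over the triples gives (a).

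Fix a triple and a small $\delta>0$. The quantity $m/2$ runs in steps of $1$ up to $\kappa+O(1)$. For large $n$, the terms with $m/2\notin[\delta\kappa,(1-\delta)\kappa]$ contribute $O(\delta\kappa^d)$ by \eqref{eq:taubound}. In the other terms $a$, $m$ and $b$ tend to infinity uniformly, so the coefficient tends to $\phi_\infty^{-2}$ and \eqref{eq:taulimit} applies. Letting $n\to\infty$ and then $\delta\to0$, we obtain
\begin{equation}\label{eq:riemann}
\frac{\sigma(\varepsilon,c,t)}{\kappa^d}\longrightarrow\phi_\infty^{-3}\,q^{-\Delta(c,t)}\,\omega'\!\left(c-t+\frac{s'\varepsilon}2\right)\int_0^1\xi^{d-1}\,\mathrm d\xi .
\end{equation}
Since $n/\kappa$ is bounded, \eqref{eq:dom} allows us to sum these limits. This gives (b).

Suppose that $\omega(\ell)>0$. The same estimates show that, apart from an arbitrarily small proportion, the modules $U$ belong to a fixed finite set of triples with $\omega'(c-t+s'\varepsilon/2)>0$, and satisfy $\delta\kappa\leq m/2\leq(1-\delta)\kappa$ for a fixed $\delta>0$. For these modules $m$ and $b$ tend to infinity. Write $U=\R^a\oplus U_0\oplus0$ as in Proposition \ref{prop:split} and lift the basis to $\Lambda^n$. Then $E(U)\cong\Lambda^{a+b}\oplus E(U_0)$, and hence
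\[
\rk E(U)-n=\rk E(U_0)-m,\qquad n-\rk U\geq b-\bigl(\rk E(U_0)-m\bigr).
\]
Now (c) follows from \eqref{eq:tight}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
By Lemma \ref{lem:class} and the discussion before it, each local factor $\R_i$ comes from an admissible pair. Let $d_i$ be its height and $\omega_i$ its function. Then $d_i=0$ if and only if $\R_i$ is a chain ring. Theorem \ref{thm:count}(a) and (b) let us apply dominated convergence to \eqref{eq:product}. This gives the stated asymptotics with
\begin{equation}\label{eq:gamma}
d=\sum_{i=1}^rd_i,\qquad \gamma^{-1}=\sum_{y\in\mathcal Y}\ \prod_{i=1}^r(1/q_i)_\infty\,q_i^{-y_i^2/s_i}\,\omega_i(y_i).
\end{equation}
The series converges and its term $y=0$ is positive. As $\psi_\R$ depends only on $\R$, the numbers $d$ and $\gamma$ do not depend on the choices made.
\end{proof}

\begin{remark}
For local $\R$ we have $\gamma^{-1}=\phi_\infty\,\omega(0)$. For a chain ring, \eqref{eq:omega0} turns this into the series of \cite[Section 3.1]{BHKW}, written in terms of shapes.
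\end{remark}

\begin{example}\label{ex:four}
Let $\R$ be a local Frobenius ring with $s=4$ that is not a chain ring. Then $\mm^2\neq0$, so $\rk\mm=2$ and $\rk\mm^2=1$. Hence $\R'=0$ and $d=1$. In \eqref{eq:omega} with $\ell=0$, the variable $c$ runs once through the even integers. Thus
\[
\psi_\R(n,k)\sim\frac{(1/q)_\infty^2}{\sum_{i\in\Z}q^{-3i^2}}\cdot\frac1{\min\{k,n-k\}} .
\]
\end{example}

\begin{example}\label{ex:tower}
Let $\mathcal O$ be a complete discrete valuation ring with uniformizer $z$ and residue field $\F_q$. Then $\Lambda=\mathcal O[u]/(u^2)$ is a double point, and $\Lambda'=\mathcal O[u/z]\cong\Lambda$. For $r\geq2$ the blow-up of $(\Lambda,z^r)$ is therefore $(\Lambda,z^{r-2})$. So $(\mathcal O/z^r)[u]/(u^2)$ has $d=\lfloor r/2\rfloor$, and every exponent occurs.
\end{example}

\subsection{Density for the Remaining Rings}

By Lemma \ref{lem:class}, a finite local ring that is not covered by Theorem \ref{thm:main}(1) is of one of three kinds. It is not Frobenius, or it is Frobenius with $\rk\mm\geq3$, or it is Frobenius with $\rk\mm=2$ and $\rk\mm^2=3$. In each case we construct many submodules. The first two constructions choose subspaces in a semisimple subquotient, a device familiar from Iarrobino's work on Hilbert schemes \cite{Iarrobino}.

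\begin{proposition}\label{prop:nonfrob}
Let $\R$ be a finite local ring that is not Frobenius. Let $0\leq k\leq n$ and $j=\min\{k,\lfloor(n-k)/(2s)\rfloor\}$. Then $T_\R(n,sk)\geq q^{sj(n-k)/2}$.
\end{proposition}

\begin{proof}
Choose a free submodule $F$ of rank $k-j$, and then a subspace $U/F$ of dimension $sj$ in $\soc(\R^n/F)$. This socle has dimension at least $2(n-k)$, so the number of choices is at least
\[
q^{s(k-j)(n-k+j)+sj(2(n-k)-sj)} .
\]
Each $U$ has length $sk$. It has free rank $k-j$, because $U\subseteq F+\mm\R^n$. By \eqref{eq:maxfree} it arises from at most $q^{(k-j)sj}$ modules $F$. Hence $M_\R(n,sk)\geq q^{sk(n-k)+sj(n-k-sj)}$.
\end{proof}

\begin{proposition}\label{prop:edim}
Let $\R$ be a finite local Frobenius ring with $\rk\mm\geq3$. Then $T_\R(h,2h)\geq q^{4h^2/s}$ for all $h\geq1$.
\end{proposition}

\begin{proof}
Let $J$ be the annihilator of $\mm^2$. The module $J/\soc\R$ is annihilated by $\mm$, and by duality it has dimension $\rk\mm\geq3$. Thus $(J/\soc\R)^h$ has at least $q^{2h^2}$ subspaces of dimension $h$. Their preimages are submodules of $\R^h$ of length $2h$, and the normalizing exponent is $2h^2-4h^2/s$.
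\end{proof}

In the third case we start from a module with about as few endomorphisms as a free module of the same size, but with a socle three times as large.

\begin{lemma}\label{lem:N}
Let $\R$ be a finite local Frobenius ring with $\rk\mm=2$ and $\rk\mm^2=3$. For every $h\geq1$ there is a module $N=\R^{3h}/K$ with $\rk K\leq3h$ and
\[
\ell(N)=sh,\qquad \rk N=\dim\soc N=3h,\qquad \ell(\End N)\leq sh^2+2sh .
\]
\end{lemma}

\begin{proof}
Write $\R=S/(f,g)$ as in (F1), with $\nn=(x,y)$. Since $\rk\mm^2=3$, we have $f,g\in\nn^3$. So $f=f_0x^2+f_1xy+f_2y^2$ and $g=g_0x^2+g_1xy+g_2y^2$ with all $f_i,g_i\in\nn$. Consider the matrix
\[
A(u)=\begin{pmatrix}y&-x&0\\0&y&-x\\ g_0-uf_0&g_1-uf_1&g_2-uf_2\end{pmatrix},\qquad\det A(u)=g-uf .
\]
Let $\chi\in S[u]$ be monic of degree $h$ and irreducible modulo $\nn$, and let $\Gamma$ be its companion matrix. Substituting $\Gamma$ for $u$ gives a $3h\times3h$ matrix $A(\Gamma)$ with entries in $\nn$. Let $Y$ be the quotient of $S^{3h}$ by its rows, and put $N=Y/fY$.

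The ring $\tilde S=S[u]/(\chi)$ is complete, regular and local. It is free over $S$ and has maximal ideal $\nn\tilde S$. Extension of scalars to $\tilde S$ thus preserves lengths and commutes with $\Hom$ of finitely generated modules. By Hensel's lemma, $\chi$ has roots $u_1,\dots,u_h\in\tilde S$ whose differences are units, so $\Gamma$ is diagonalizable over $\tilde S$. Hence
\[
Y\otimes\tilde S\cong\bigoplus_{i=1}^hY_i,\qquad N\otimes\tilde S\cong\bigoplus_{i=1}^hN_i,\qquad N_i=Y_i/fY_i,
\]
where $Y_i$ is presented by $A(u_i)$. Put $w_i=g-u_if$ and $D_i=\tilde S/(w_i)$. The first two rows of $A(u_i)$ generate the relations among $x^2,xy,y^2$. Therefore $Y_i\cong\nn^2\tilde S/(w_i)$, an ideal of finite index in $D_i$. For $i\neq j$ we have
\begin{equation}\label{eq:pencil}
(w_i,f)=(w_i,w_j)=(f,g)\tilde S,
\end{equation}
and this ideal has colength $s$. In particular, $f$ and $w_j$ are non-zero-divisors on $D_i$. By (F3), $N_i$ has length $s$, and by \eqref{eq:pencil} it is annihilated by $f$ and $g$. So $N$ is an $\R$-module of length $sh$, and $N=\R^{3h}/K$, where $K$ is spanned by the rows of $A(\Gamma)$.

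The matrix $A(\Gamma)$ has non-zero determinant and $f$ is injective on $Y$. The mapping cone of multiplication by $f$ is thus a free resolution
\[
0\to S^{3h}\to S^{6h}\to S^{3h}\to N\to0 .
\]
It is minimal, as all its entries lie in $\nn$. Hence $\rk N=3h$, and $\soc N\cong\Tor_2^S(\F_q,N)$ has dimension $3h$.

Finally, $\Hom(N_i,N_j)$ is the kernel of $A(u_i)$ acting on the column vectors $N_j^3$. For $i=j$ its length is at most $3s$. Let $i\neq j$. The kernel has the same length as the cokernel on $N_j^3$, which is a quotient of the cokernel on $Y_j^3$. By (F3) and (F4), the latter has the same length as $D_j/w_iD_j$, namely $s$. Thus $\ell(\End N)\leq sh(h-1)+3sh$.
\end{proof}

\begin{proposition}\label{prop:triple}
Let $\R$ be as in Lemma \ref{lem:N}. Then for all even $h\geq2$,
\[
T_\R(3h,\,2sh+h/2)\geq\phi_\infty^2\,q^{h^2/4-2sh}.
\]
\end{proposition}

\begin{proof}
Put $n=3h$ and $j=h/2$, and take $N$ from Lemma \ref{lem:N}. Since $\rk N=n$, there are $|N|^n\phi_n$ surjections $\R^n\to N$, and any two differ by an automorphism of $\R^n$. Their kernels $K$ therefore have length $2sh$ and rank at most $n$. The number of kernels is
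\[
\frac{|N|^n\phi_n}{|\Aut N|}\geq\phi_\infty\,q^{2sh^2-2sh}.
\]
For each $K$ there are at least $q^{j(n-j)}$ modules $U\supseteq K$ such that $U/K$ is a $j$-dimensional subspace of $\soc(\R^n/K)$. Such a $U$ has rank at most $n+j$, and $K/\mm U$ has codimension $j$ in $U/\mm U$. So $U$ arises from at most $\phi_\infty^{-1}q^{jn}$ kernels. It follows that
\[
M_\R(n,2sh+j)\geq\phi_\infty^2\,q^{2sh^2-2sh-j^2}.
\]
The normalizing exponent is $(2sh+j)(h-j/s)\leq2sh^2-hj$, and $hj-j^2=h^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Every submodule of $\R^n$ is generated by at most $n\log_2|\R|$ vectors. There are thus $\exp(O(n^2))$ submodules, which gives the lower bound.

The term $y=0$ of \eqref{eq:product} shows that $\psi_\R\leq\prod_i\psi_{\R_i}$. For the upper bound we may therefore assume that $\R$ is local and of one of the three kinds above. It suffices to find $\eta>0$ with $T_\R(n,sk)\geq q^{\eta n^2}$ for large $n$.

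If $\R$ is not Frobenius, this follows from Proposition \ref{prop:nonfrob}. Otherwise let $h$ be the largest multiple of $2s$ with $3h\leq\min\{k,n-k\}$, so that $h$ grows linearly in $n$. The lengths in Propositions \ref{prop:edim} and \ref{prop:triple} are then multiples of $s$. One of these propositions gives $0\leq k'\leq n'\leq3h$ with $T_\R(n',sk')\geq q^{\eta'h^2}$, for a fixed $\eta'>0$ and all large $n$. Corollary \ref{cor:mono} completes the proof.
\end{proof}

\section{Connections to Coding Theory}\label{sec:codes}

A submodule of $\R^n$ of size $|\R|^k$ is a linear code of length $n$ and rate $k/n$. Table \ref{table:rings} lists the proportion of free codes for some alphabets, as given by Theorem \ref{thm:main} and Examples \ref{ex:four} and \ref{ex:tower}. The first row is due to \cite{BHKW}.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
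\hline
Ring & Proportion of free codes\\\hline
$\Z/4\Z$ & $\to0.59546$ (rounded)\\
$\Z/N\Z$, $N\geq2$ & $\to\gamma>0$\\\hline
$(\Z/4\Z)[u]/(u^2)$, \ $\F_2[u,v]/(u^2,v^2)$ & $\sim\gamma\kappa^{-1}$, $\gamma\approx0.0667$\\
$(\Z/p^r\Z)[u]/(u^2)$, \ $\F_q[u,v]/(u^2,v^r)$ & $\sim\gamma\kappa^{-\lfloor r/2\rfloor}$\\\hline
$\F_q[u,v]/(u^2,uv,v^2)$ & $\exp(-\Theta(n^2))$\\
$\F_q[u,v,w]/(u^2,v^2,w^2)$ & $\exp(-\Theta(n^2))$\\
$(\Z/8\Z)[u]/(u^3)$ & $\exp(-\Theta(n^2))$\\\hline
\end{tabular}
\end{center}
\caption{Free codes as $k/n\to\rho\in(0,1)$, with $\kappa=\min\{k,n-k\}$}
\label{table:rings}
\end{table}

Random codes are usually produced from random generator matrices. Outside the principal ideal rings, this method misses almost all codes of the given rate.

\begin{corollary}
Let $\R$ be a non-zero finite commutative ring and let $k/n\to\rho\in(0,1)$. The total variation distance between the row span of a uniformly random matrix in $\R^{k\times n}$ and a uniformly random code of size $|\R|^k$ tends to $1$ if and only if $\R$ is not a principal ideal ring.
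\end{corollary}

\begin{proof}
The rows are linearly independent with probability $\prod_i(1/q_i)_n/(1/q_i)_{n-k}$, which tends to $1$. Given this event, the row span is a uniformly random free code of rank $k$. The distance is therefore $1-\psi_\R(n,k)+o(1)$, and Theorem \ref{thm:main} applies.
\end{proof}

When the decay is polynomial, the exponent $d$ also describes how far a typical code is from being free.

\begin{corollary}
Let $\R$ be a finite commutative local Frobenius ring whose ideals are all generated by two elements and which is not a chain ring. Let $k/n\to\rho\in(0,1)$, and let $\mathcal C\subseteq\R^n$ be a uniformly random code of size $|\R|^k$. Then its free rank satisfies
\[
\lim_{n\to\infty}\Pr\bigl[k-a(\mathcal C)\leq\xi\min\{k,n-k\}\bigr]=\xi^d\qquad\text{for }0\leq\xi\leq1 .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:ab}, $k-a(\mathcal C)=m/2+c/s$. Restricting the sum $\sigma(\varepsilon,c,t)$ to the event in question replaces the upper limit of the integral in \eqref{eq:riemann} by $\xi$. This multiplies every limit by $\xi^d$, and we sum using \eqref{eq:dom}.
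\end{proof}

\section{Conclusion}\label{sec:concl}

Two questions remain. First, Theorem \ref{thm:main}(2) determines $\log\psi_\R(n,k)$ only up to a constant factor.

\begin{problem}
For the rings in Theorem \ref{thm:main}(2), decide whether $n^{-2}\log\psi_\R(n,k)$ converges as $k/n\to\rho$, and find the limit in terms of $\R$ and $\rho$.
\end{problem}

Second, our proofs use commutativity through the presentation (F1), while the density is also positive for non-commutative chain rings by \cite{BHKW}.

\begin{problem}
Characterize the finite non-commutative rings over which the free left modules have positive density.
\end{problem}

\begin{thebibliography}{99}

\bibitem{Bass}
Hyman Bass.
\newblock On the ubiquity of Gorenstein rings.
\newblock {\em Mathematische Zeitschrift}, 82:8--28, 1963.

\bibitem{BH}
Winfried Bruns and J\"urgen Herzog.
\newblock {\em Cohen--Macaulay Rings}.
\newblock Cambridge University Press, revised edition, 1998.

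\bibitem{BHKW}
Eimear Byrne, Anna-Lena Horlemann, Karan Khathuria, and Violetta Weger.
\newblock Density of free modules over finite chain rings.
\newblock arXiv:2106.09403, 2021.

\bibitem{DO}
Jehanne Dousse and Robert Osburn.
\newblock A $q$-multisum identity arising from finite chain ring probabilities.
\newblock arXiv:2111.11123, 2021.

\bibitem{Eisenbud}
David Eisenbud.
\newblock {\em Commutative Algebra with a View Toward Algebraic Geometry}.
\newblock Springer, 1995.

\bibitem{Fulton}
William Fulton.
\newblock {\em Intersection Theory}.
\newblock Springer, second edition, 1998.

\bibitem{HL}
Thomas Honold and Ivan Landjev.
\newblock Linear codes over finite chain rings.
\newblock {\em Electronic Journal of Combinatorics}, 7:R11, 2000.

\bibitem{HWW}
Anna-Lena Horlemann, Violetta Weger, and Nadja Willenborg.
\newblock On the density of codes over finite chain rings.
\newblock arXiv:2212.09568, 2022.

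\bibitem{HJ}
Yifeng Huang and Ruofan Jiang.
\newblock Motivic Coh and Quot zeta functions of singular curves.
\newblock arXiv:2312.12528, 2023.

\bibitem{Iarrobino}
Anthony Iarrobino.
\newblock Reducibility of the families of $0$-dimensional schemes on a variety.
\newblock {\em Inventiones Mathematicae}, 15:72--77, 1972.

\bibitem{Levy}
Paul Levy.
\newblock Varieties of modules for $\Z/2\Z\times\Z/2\Z$.
\newblock arXiv:math/0609180, 2006.

\bibitem{Wood}
Jay~A. Wood.
\newblock Duality for modules over finite rings and applications to coding theory.
\newblock {\em American Journal of Mathematics}, 121(3):555--575, 1999.

\bibitem{YK1}
Bahattin Yildiz and Suat Karadeniz.
\newblock Linear codes over $\F_2+u\F_2+v\F_2+uv\F_2$.
\newblock {\em Designs, Codes and Cryptography}, 54:61--81, 2010.

\bibitem{YK2}
Bahattin Yildiz and Suat Karadeniz.
\newblock Linear codes over $\Z_4+u\Z_4$: MacWilliams identities, projections, and formally self-dual codes.
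\newblock {\em Finite Fields and Their Applications}, 27:24--40, 2014.

\end{thebibliography}

\end{document}
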